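# Length Tails of Stochastic Macro Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast the probability $T(n)$ that a stochastic macro grammar generates at least $n$ letters can decay. We prove that there is a gap: either $T(n)\ge n^{-C}$ or $T(n)\le\exp(-n^{c})$. For non-deleting grammars with infinite languages, the second case sharpens to $T(n)=\exp(-\Theta(n^{1/d}))$, where the integer $d$ does not depend on the rule probabilities. If $d=1$, the same distribution is generated without copying any argument. This characterizes the well-nested multiple context-free languages by word lengths alone. When deletion is allowed, every exponent in $(0,1]$ occurs.

**Keywords:** macro grammars, stochastic grammars, tail bounds, mild context-sensitivity

## 1. Introduction

Macro grammars (Fischer, 1968) extend context-free grammars with parameters, which rules may copy. Kambe et al. (2021) gave an inside-outside algorithm for *expansive* stochastic macro grammars (SMGs), and proposed SMGs as language models that reach beyond the semilinear languages. Any language model also predicts how long its words are.

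In this paper, we ask which predictions an SMG can make, and what it must pay in word length for its extra generative power. Let $T(n)$ be the probability that the output has at least $n$ letters. We prove the following.

1. Every SMG satisfies either $T(n)\ge n^{-C}$ or $T(n)\le \exp(-n^c)$ for all large $n$ (Theorem 5). In particular, no SMG has a log-normal tail.
2. Consider a non-deleting SMG, such as an expansive one, that has an infinite language and falls in the second case. Then $T(n)=\exp(-\Theta(n^{1/d}))$ for an integer $d$ determined by the rules. If $d=1$, copying can be eliminated without changing the distribution (Theorem 11).
3. With deleting rules, every exponent in $(0,1]$ occurs (Theorem 18), and it is undecidable which side of the gap a grammar lies on (Proposition 19).

Thus a non-deleting SMG either has a tail of at least $\exp(-O(\sqrt n))$, or generates a well-nested multiple context-free language. Such a language is semilinear and recognizable in polynomial time. The threshold is sharp, since an NP-complete language occurs with tail $\exp(-\Theta(\sqrt n))$.

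The context-free analysis does not carry over directly. A context-free derivation is a branching process with finitely many types. A macro derivation involves infinitely many different calls, and one step can change the expected output by an unbounded amount. Our approach is to describe the expected lengths of arguments by products of matrices. For the exact exponent, we also refine the grammar so that all bounded copying is decided in advance. The random choices that remain involve only comparatively small arguments.

**Related Work.** The closest result is due to Brázdil et al. (2015). They showed that the running time of a probabilistic pushdown automaton, or of a stochastic context-free grammar (SCFG), is bounded, has an exponential tail, or has a polynomial tail. Lemma 9 adapts their martingale. Boreale et al. (2026) obtain run-time asymptotics for a class of probabilistic programs by algebraic methods. Work on probabilistic higher-order recursion has concentrated on termination probabilities and expected running times (Kobayashi et al., 2020; Li et al., 2022; Dal Lago et al., 2026). We know of no earlier classification of tails for grammars that copy.

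Theorem 11(b) is a stochastic analogue of the theorem that deterministic macro tree transducers of linear size increase are MSO definable (Engelfriet and Maneth, 2003). Definition 16 follows the idea of removing bounded parameter copying by look-ahead (Engelfriet and Maneth, 1999). Interpretations of terms are a standard tool in probabilistic rewriting (Avanzini et al., 2020). The perturbation of a least fixed point into a strict upper bound appears in Winkler and Katoen (2023).

**Structure of the Paper.** Section 2 fixes notation. Section 3 proves the gap. Section 4 treats non-deleting grammars, and Section 5 shows what deletion changes. Section 6 concludes.

## 2. Stochastic Macro Grammars

We use the model of Kambe et al. (2021). The letters $c$ and $C$ denote positive constants that depend only on the data fixed at that point, and may change between occurrences.

**Definition 1 (Stochastic macro grammars)** A *macro grammar* (MG) has finitely many terminals, non-terminals with arities, and rules $F\,x_1\cdots x_r\to t$. Its start symbol $S$ has arity $0$. Terms are given by
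$$t::=x_i\mid a\mid t_1\cdot t_2\mid G\,t_1\cdots t_{r'},$$
so there is no empty word. An *SMG* gives each rule a positive probability $\phi$, with sum $1$ for each non-terminal. A grammar is *non-deleting* if in every rule each $x_i$ occurs in $t$, and *linear* if each $x_i$ occurs exactly once.

Expansive grammars are non-deleting by definition. Up to the empty word, linear MGs generate exactly the well-nested multiple context-free languages (Seki and Kato, 2008; Kanazawa, 2009).

We view terms as trees. The number of nodes of $t$ is $\mathrm{size}(t)$. The largest number of non-terminal and concatenation nodes on a branch is $\mathrm{ht}(t)$. Let $h\ge1$ bound the heights of the right-hand sides.

A *step* rewrites the leftmost outermost non-terminal by a rule chosen according to $\phi$, substituting the arguments unevaluated. Terminals and variables are both called *letters*. We write $W(t)$ for the random word of letters derived from $t$, and put $|W(t)|=\infty$ if the derivation does not end. Let $W_F=W(F\,\tilde x)$ and $X=|W_S|$, and let $N$ be the number of steps from $S$. Two SMGs are *equivalent* if they give each word the same probability.

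**Definition 2 (Tails)** Let $T(n)=\Pr[X\ge n]$. An SMG is *heavy* if $T(n)\ge n^{-C}$ for some $C$ and all large $n$. It is *light* if $T(n)\le\exp(-n^c)$ for some $c>0$ and all large $n$.

**Example 1** The grammar for $\{\mathtt a^{2^k}\mid k\ge0\}$ in Example 2 of Kambe et al. (2021) has $T(2^k)=0.7\cdot0.6^{k-1}$ for $k\ge1$, so it is heavy. In contrast, consider the expansive grammar
$$S\to F\,\mathtt a\cdots\mathtt a,\qquad F\,x_1\cdots x_d\to F\,(x_1\cdot \mathtt a)\,(x_2\cdot x_1)\cdots(x_d\cdot x_{d-1})\ \mid\ x_1\cdot\ldots\cdot x_d\cdot\mathtt a,$$
with a fair choice for $F$. The recursive rule is used $k$ times with probability $2^{-k-1}$, and the length is then a polynomial in $k$ of degree $d$. Hence $T(n)=\exp(-\Theta(n^{1/d}))$. □

A derivation of $F\,\tilde x$ is called a *draw* for $F$. A derivation of $F\,t_1\cdots t_r$ consists of a draw for $F$, interleaved with an independent derivation of $t_i$ for each occurrence of $x_i$ in the word drawn. So a derivation of any term $t$ decomposes into draws at the nodes of $t$. We may regard each node as holding its own sequence of independent draws, where the draws above it decide how many are used. Each letter of $W(t)$ is reached through a *chain* of at most $\mathrm{ht}(t)$ draws along a branch. Each draw that is used belongs to some chain.

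If $\Pr[X=\infty]>0$, the grammar is heavy. Otherwise we simplify it as follows.

**Definition 3 (Reduced grammars)** A non-terminal $F$ is *live* if it is rewritten with positive probability in the derivation from $S$. It is *trivial* if $|W_F|=1$ almost surely. An SMG is *reduced* if all draws are almost surely finite, all non-trivial non-terminals are live, and the right-hand sides of trivial non-terminals are letters.

If $X<\infty$ almost surely, then the draws for live non-terminals are almost surely finite. Give every other non-terminal the single rule $F\,\tilde x\to a$. Then replace the rules of each trivial $F$ by rules $F\,\tilde x\to\alpha$ of probability $\Pr[W_F=\alpha]$, for letters $\alpha$. This only merges consecutive steps, so the result is an equivalent reduced SMG.

For the rest of this section, assume that all draws are almost surely finite. A *site* $e:F\to G$ is an occurrence of $G$ in the right-hand side of a rule for $F$. We write $G\,u_{e,1}\cdots u_{e,r}$ for the subterm there.

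Occurrences of non-terminals in a derivation carry *histories*. The initial $S$ has the empty history $\varepsilon$. When an occurrence with history $\sigma$ is rewritten, the occurrence created at site $e$ gets history $\sigma e$. Copied occurrences keep their histories. Since rewriting is outermost, the subterm $t_\sigma$ at an occurrence depends only on its history $\sigma$. For $\sigma\ne\varepsilon$ we have $\mathrm{ht}(t_\sigma)\le h|\sigma|$.

Let $b_e$ be the expected number of steps, in a draw for $F$, that rewrite an occurrence created at $e$ by the first step. The expected number of steps with history $\sigma=e_1\cdots e_k$ is then $b_\sigma=\prod_j b_{e_j}$. If $b_\sigma>0$, we say that $\sigma$ is a *call* of *depth* $k$. Let $K$ be the largest depth of a call executed in the derivation from $S$.

**Lemma 4**

*(a) For every call $\sigma$, we have $T(n)\ge e^{-C|\sigma|}\Pr[|W(t_\sigma)|\ge n]$.*

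*(b) If $\mathbb EN<\infty$, then $\Pr[K\ge k]\le Ce^{-ck}$.*

**Proof** (a) If $\sigma e$ is a call, an execution of $\sigma$ leads to an execution of $\sigma e$ with probability at least $c$. When $\sigma$ is executed, a word distributed as $W(t_\sigma)$ becomes a factor of the output.

(b) Define a matrix on the live non-terminals by $B(F,G)=\sum_{e:F\to G}b_e$. Then $\sum_{k,G}B^k(S,G)=\mathbb EN$. Every index is reachable from $S$, so $\sum_kB^k$ converges and $B$ has spectral radius below $1$. Finally, $\Pr[K\ge k]\le\sum_GB^k(S,G)$. ∎

## 3. The Gap Theorem

**Theorem 5 (Gap)** *Every SMG is heavy or light.*

We may assume that the grammar is reduced. A *slot* is a pair $(F,i)$, where $0\le i\le$ the arity of $F$. Let $Q$ be the set of slots. Terminals are letters of *kind* $0$, and $x_i$ has kind $i$. A vector $z\in[0,\infty]^Q$ interprets terms as affine forms, with $0\cdot\infty=0$:
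$$\langle a\rangle_z=1,\quad\langle x_i\rangle_z=x_i,\quad\langle t\cdot t'\rangle_z=\langle t\rangle_z+\langle t'\rangle_z,\quad\langle F\,\tilde t\,\rangle_z=z_{F,0}+\sum_{i\ge1}z_{F,i}\langle t_i\rangle_z .$$
Let $\langle t\rangle_z^i$ be the coefficient of $x_i$, or the constant term when $i=0$. We define a monotone polynomial map $P$ by
$$P(z)_{F,i}=\sum_{F\tilde x\to u}\phi(F\tilde x\to u)\,\langle u\rangle^i_z .$$

**Lemma 6** *Declare some draws good. Let $z_{F,i}$ be the expected number of letters of kind $i$ in $W_F$, counting zero when the draw is not good. Call a letter of $W(t)$ good if all draws in its chain are good. Then the expected number of good letters of kind $i$ is $\langle t\rangle^i_z$. If good draws have at most $n$ letters, where $n\ge2$, then $W(t)$ has at most $n^{\mathrm{ht}(t)}$ good letters.*

**Proof** Both claims follow by induction on $t$. For the first, the draw at the root is independent of the derivations of the arguments. ∎

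Let $m$ be the vector obtained when all draws are good. Then $m=P(m)$, and $\langle t\rangle_m=\mathbb E|W(t)|$ for closed $t$. Also, $b_e$ is the probability of the rule containing $e$, times the product of the entries of $m$ along the branch to $e$.

Let $m^{[n]}$ be the vector obtained when the good draws are those with at most $n$ letters. It increases to $m$.

**Lemma 7** *If $m$ has an infinite entry, the grammar is heavy.*

**Proof** Let $z^{(k)}$ be the vector obtained when the good draws are those with at most $k$ steps. Then $z^{(0)}=0$, $z^{(k+1)}\le P(z^{(k)})$, and $z^{(k)}\to m$. So $P(z)\le z$ implies $m\le z$, and hence no finite $z\ge0$ satisfies $P(z)\le z$. By compactness,
$$\delta(n)=\min_{z\in[0,n]^Q}\ \max_{q\in Q}\ (P(z)-z)_q$$
is positive for every real $n\ge2$.

The function $1/\delta$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function on a half-line is eventually bounded by a power of its argument (Bochnak et al., 1998, Proposition 2.6.1). Thus $\delta(n)\ge n^{-C}$ for large $n$.

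Now apply Lemma 6 to the right-hand side chosen in the first step from $F\,\tilde x$. Splitting on whether $|W_F|\le n$ gives
$$P(m^{[n]})_{F,i}\le m^{[n]}_{F,i}+n^h\Pr[|W_F|>n].$$
The last probability is $0$ for trivial $F$. For live $F$, it is at most $C\,T(n)$ by Lemma 4(a). Since $m^{[n]}\in[0,n]^Q$, we obtain $\delta(n)\le Cn^hT(n)$. ∎

Assume from now on that $m$ is finite. Let $g(k)$ be the maximum of $\langle t_\sigma\rangle_m$ over calls of depth at most $k$.

A slot $(F,i)$ is *used* if $F$ is live and either $i=0$ or $m_{F,i}>0$. The following vectors and matrices are indexed by used slots, and their unspecified entries are zero.

- For a call with $t_\sigma=F\,\tilde s$, the row vector $v_\sigma$ has entry $1$ at $(F,0)$ and entry $\langle s_i\rangle_m$ at $(F,i)$.
- For a site $e:F\to G$ with $F$ live and $b_e>0$, the matrix $A_e$ has entry $\langle u_{e,j}\rangle^i_m$ at $((F,i),(G,j))$. Here $u_{e,0}$ stands for a single terminal.

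Then $v_{\sigma e}=v_\sigma A_e$. Omitting unused slots loses no summand, because $m_{F,i}\ge b_e\,m_{G,j}\langle u_{e,j}\rangle_m^i$ for $i,j\ge1$. Moreover, $\|v_\sigma\|_1=\Theta(\langle t_\sigma\rangle_m)$.

**Lemma 8** *If $g$ is not polynomially bounded, the grammar is heavy.*

**Proof** For a finite set of matrices, the largest norm of a product of $k$ of them either is polynomially bounded or grows at least exponentially (Bell, 2005). By assumption, the second case holds for the $A_e$. Each used slot has an entry of at least $1$ in some $v_\sigma$, so every product of length $k$ has norm at most $C\,g(k+C)$. Hence $g(k)\ge\lambda^k$ for some $\lambda>1$ and all large $k$.

Choose $\theta<1$ with $\mu=\theta^h\lambda>1$, and then $n_0\ge2$ with $m^{[n_0]}\ge\theta m$. Let $\sigma$ attain $g(k)$. Let $Y$ count the good letters of $W(t_\sigma)$, where the good draws are those with at most $n_0$ letters. Lemma 6 gives $\mathbb EY\ge\mu^k$ and $Y\le n_0^{hk}$, so
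$$\Pr[Y\ge\mu^k/2]\ge n_0^{-hk}/2.$$
By Lemma 4(a), $T(\mu^k/2)\ge e^{-Ck}$ for all large $k$. As $T$ is monotone, the grammar is heavy. ∎

**Lemma 9** *If $g$ is polynomially bounded, then $\Pr[X+N\ge n]\le\exp(-n^c)$ for large $n$.*

**Proof** We first show that $\mathbb EN<\infty$. Let $N_F$ be the expected number of steps that rewrite $F$. The final term has $X-1$ concatenation nodes, each a copy of a node introduced by some step. A step that rewrites $F$ accounts on average for a number $\kappa_F$ of them that does not depend on the arguments. Hence
$$\sum_FN_F\kappa_F=m_{S,0}-1<\infty.$$
From a non-trivial $F$, some $G$ with $\kappa_G>0$ is reachable along sites with $b_e>0$. Since $N_{F'}\ge N_Fb_e$ for each $e:F\to F'$, it follows that $N_F$ is finite. The rules of trivial non-terminals contain no sites, and all $b_e$ are finite. So the remaining $N_F$ are finite too.

For closed $t$, let $\Phi(t)$ be $\mathbb E|W(t)|$ plus the expected number of steps from $t$. Each draw has a finite expected number of steps, and a derivation of $t$ uses at most $\mathrm{ht}(t)\,|W(t)|$ draws. So $\Phi(t_\sigma)\le Ck\,g(k)$ for calls of depth at most $k$, where $k\ge1$.

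The function $\Phi$ is additive under concatenation. Also, $\Phi(t_\sigma)-1$ is the average of $\Phi$ over the results of one step from $t_\sigma$. Each result has probability at least $c$, so its value is at most $C\Phi(t_\sigma)$.

Stop the derivation at the time $\nu$ when it ends or is about to execute a call of depth greater than $k$. Let $M_j$ be $\min(j,\nu)$ plus the value of $\Phi$ at time $\min(j,\nu)$. This is a martingale with increments bounded by $\Lambda=Ck\,g(k)$. For $j=\lceil8k\Lambda^2\rceil$ and large $k$, Azuma's inequality gives
$$\Pr[\nu\ge j]\le\Pr[M_j-M_0\ge j/2]\le e^{-j/(8\Lambda^2)}\le e^{-k}.$$
If $\nu<j$ and $K\le k$, then $X+N=M_\nu\le M_0+j\Lambda$, which is polynomially bounded in $k$. By Lemma 4(b), this event fails with probability at most $Ce^{-ck}$. ∎

Lemmas 7–9 prove Theorem 5. They also show that in a reduced light grammar, $m$ is finite, $g$ is polynomially bounded, and $X+N$ has finite moments of all orders.

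**Remark 10** The gap fails at the next level of the OI hierarchy, where parameters may be functions. Take fair choices in
$$S\to F\,H\,H\,\mathtt a,\qquad F\,f\,f'\,x\to f\,x\mid F\,(f\circ f')\,(f'\circ H)\,(x\cdot x),\qquad H\,y\to y\mid\mathtt b .$$
After $k$ recursive steps, $f$ is the composition of $1+k(k+1)/2$ copies of $H$. So $\mathtt a^{2^k}$ has probability $2^{-\Theta(k^2)}$, and $T(n)=\exp(-\Theta(\log^2n))$.

## 4. Non-Deleting Grammars

**Theorem 11** *Let $\mathcal G$ be a light non-deleting SMG with an infinite language. There is an integer $d\ge1$, determined by the underlying MG, with the following properties.*

*(a) $T(n)=\exp(-\Theta(n^{1/d}))$.*

*(b) If $d=1$, then $\mathcal G$ is equivalent to a linear SMG.*

*(c) For every $n\ge1$, the language has a word of length between $n$ and $n+Cn^{1-1/d}$.*

We first simplify $\mathcal G$. A trivial non-terminal either has arity $0$ or is an identity, meaning that $W_F=x_1$. Reduce the former as in Section 2, erase the latter by replacing $F\,t$ with $t$, and drop unreachable non-terminals. The resulting rules do not depend on the probabilities. Now $\mathcal G$ is reduced and non-deleting, every $b_e$ is positive, every slot is used, and every non-terminal of positive arity is non-trivial.

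A *parameter* is a slot $(F,i)$ with $i\ge1$. It is *bounded* if the number of occurrences of $x_i$ in $W_F$ is bounded. It is *linear* if that number is always $1$. Thus $m_{F,i}\ge1$, with equality exactly for linear parameters. A node is *below* $(G,j)$ if it lies in the $j$th argument of an occurrence of $G$.

Since nothing is deleted, every rule has the following properties.

- **(P1)** The variable of a linear parameter occurs once, and only below linear parameters.
- **(P2)** The variable of a bounded parameter never occurs below an unbounded parameter.

**Lemma 12** *Let $s$ be a subterm of an argument of a call.*

*(a) $\Pr[|W(s)|\ge c\cdot\mathrm{size}(s)]\ge c$.*

*(b) If $z$ is a fixed finite vector that equals $1$ on linear parameters, then $\langle s\rangle_z\le C\cdot\mathrm{size}(s)$.*

**Proof** (a) Let $s$ have $I$ inner nodes, so that $\mathrm{size}(s)\le1+CI$. Every node is used at least once. Let $Y$ count the inner nodes that are concatenations or whose first draw has at least two letters. Then $|W(s)|\ge1+Y$. Also $Y\le I$, and $\mathbb EY\ge c_0I$ for some $c_0>0$ by non-triviality. Hence $\Pr[Y\ge c_0I/2]\ge c_0/2$.

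(b) Form a graph on parameters, with an edge from $(F,i)$ to $(G,j)$ for each site $e:F\to G$ such that $x_i$ occurs in $u_{e,j}$. The corresponding entry of $A_e$ is at least $1$. It exceeds $1$ if $x_i$ occurs below a non-linear parameter inside $u_{e,j}$. As $g$ is polynomially bounded, an edge of this second sort lies on no cycle. So any walk contains at most $|Q|$ such edges.

A branch of an argument of $t_\sigma$ is made of segments taken from terms $u_{e,j}$, for consecutive sites $e$ of $\sigma$ read backwards. All segments but the last end at a variable, and they trace a walk in the graph in reverse. Hence a branch passes through at most $h(|Q|+1)$ non-linear parameters. Each node of $s$ therefore contributes at most $C$ to $\langle s\rangle_z$. ∎

The sizes of the arguments of $t_\sigma$ are computed by an $\mathbb N$-weighted automaton that reads $\sigma$. Its states are the slots, and it starts in $(S,0)$. The transition from $(F,i)$ to $(G,j)$ on $e$ is weighted by the number of occurrences of $x_i$ in $u_{e,j}$ if $i\ge1$, and by the number of non-variable nodes of $u_{e,j}$ if $i=0$. We take the unbounded parameters as final states.

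For any $\mathbb N$-weighted automaton, the largest value on inputs of length at most $k$ is identically zero, exponential, or $\Theta(k^D)$ for an integer $D\ge0$ (Weber and Seidl, 1991; Jungers et al., 2008; see Gallot et al., 2026, Theorem 2.1). Lemma 12(a) bounds our sizes by $C\,g(k)$, which excludes the exponential case.

**Definition 13 (Degree)** Let the largest argument at an unbounded parameter, over calls of depth at most $k$, have size $\Theta(k^D)$. Put $D=0$ if there is no unbounded parameter. The *degree* of $\mathcal G$ is $d=D+1$.

The lower bound on the tail will come from making $k$ copies of such an argument.

**Lemma 14** *If $(F,i)$ is unbounded, then $W_F$ contains at least $k$ occurrences of $x_i$ with probability at least $c^k$.*

**Proof** We claim that $F\,\tilde x$ derives a term $t$ in which some occurrence of $x_i$ lies below an unbounded parameter $(G,j)$ of a node $\xi$, and one of the following holds:

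- $x_i$ has a second occurrence in $t$;
- the given occurrence also lies below a non-linear parameter of a node $\xi'\neq\xi$.

Suppose not. In any complete derivation from $F\,\tilde x$, consider the last term in which $x_i$ lies below an unbounded parameter, say at $\xi$. In this term $x_i$ occurs once, and all other parameters above it are linear. The next step rewrites $\xi$, because any other step preserves the subterm at $\xi$. After that step, $x_i$ has at most $C$ occurrences. Each lies below at most $h$ non-linear parameters, all of them bounded. So the final word contains at most $C$ occurrences of $x_i$, contradicting unboundedness.

Now derive $t$. In the second case, require the first draw at $\xi'$ to repeat the relevant variable. This has probability at least $c$, independently of the first draw at $\xi$. In either case, $W(t)$ then has strictly more occurrences of $x_i$ than the first draw at $\xi$ has of $x_j$.

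Let $\rho(k)$ be the minimum of the probability in the statement over all unbounded parameters. We have shown that $\rho(k+1)\ge c\,\rho(k)$, and $\rho(1)=1$. ∎

For the upper bound, the obstacle is that an argument at a bounded parameter can have size of order $k^d$. A single choice between using it once and using it twice then changes the length by a constant factor. We therefore make such choices in advance.

The *type* of a draw for $F$ is the vector $\beta$ that counts the occurrences of the variables of bounded parameters. Finitely many types occur. Let $\pi_{F,\beta}>0$ be their probabilities. We introduce a non-terminal $F^\beta$ that has the unbounded parameters of $F$, together with copies $x_{i,1},\ldots,x_{i,\beta_i}$ of each bounded one.

**Definition 15 (Unfoldings)** A letter is its own *unfolding*, and a concatenation is unfolded factor by factor. An unfolding of $G\,u_1\cdots u_r$ is any $G^{\beta}$ applied to the unchanged $u_j$ for each unbounded $(G,j)$, and to $\beta_j$ separately chosen unfoldings of $u_j$ for each bounded $(G,j)$. The *weight* $\mathrm{wt}(u')$ of an unfolding is the product of the $\pi_{G,\beta}$ over its occurrences of typed non-terminals.

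**Definition 16 (Typed grammar)** The grammar $\mathcal G'$ has the old and the typed non-terminals, the start symbol $S$, and the following rules.

- $F\,\tilde x$ rewrites, with probability $\pi_{F,\beta}$, to $F^\beta$ applied to $\tilde x$ with each bounded $x_i$ repeated $\beta_i$ times.
- Let $F\,\tilde x\to u$ be a rule of $\mathcal G$, and let $u'$ be an unfolding of $u$ in which each bounded $x_i$ occurs $\beta_i$ times. Rename these occurrences $x_{i,1},\ldots,x_{i,\beta_i}$ from left to right. Then $F^\beta$ has the right-hand side $u'$ with probability $\phi(F\tilde x\to u)\,\mathrm{wt}(u')/\pi_{F,\beta}$.

**Lemma 17**

*(a) $\mathcal G'$ is a non-deleting SMG in which the parameters $x_{i,l}$ are linear. The complete derivations of $F\,\tilde x$ in $\mathcal G$ and $\mathcal G'$ correspond bijectively. The bijection preserves words and probabilities, and at most doubles the number of steps.*

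*(b) Let $s$ be an argument at a non-linear parameter in a call of $\mathcal G'$ of depth at most $k$. Then $s$ is a subterm of an argument at an unbounded parameter in a call of $\mathcal G$ of depth at most $k$.*

**Proof** (a) All $\beta_i$ are at least $1$, so no rule deletes. By (P2), each $x_{i,l}$ occurs once in each of its rules, and only below such copied parameters. Hence it occurs exactly once in every derived word.

We prove the following by induction on $n$. The $n$-step draws for $F$ of type $\beta$ correspond bijectively to the draws for $F^\beta$ with $n$ typed steps. The word is the same up to renaming, and the product of the rule probabilities is divided by $\pi_{F,\beta}$. Prefixing the rule from $F$ to $F^\beta$ then gives the required correspondence for $F$ itself.

Assume this for draws with fewer than $n$ steps. Then derivations of a term $u$ with fewer than $n$ steps correspond to pairs consisting of an unfolding $u'$ and a derivation of $u'$. The original probability is $\mathrm{wt}(u')$ times the new one. This follows by induction on $u$, where the only case to check is $u=G\,\tilde u$:

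- The draw for $G$, of type $\beta'$ say, becomes a draw for $G^{\beta'}$. Its word numbers the occurrences of each bounded $x_j$ from $1$ to $\beta'_j$.
- The derivation of $u_j$ attached to occurrence number $l$ determines the $l$th unfolding of $u_j$ and a derivation of it.
- Derivations of the unbounded arguments are translated draw by draw.

Each operation is reversible. Prefixing the first rule completes the induction on $n$.

It follows that the draws for each non-terminal of $\mathcal G'$ have total mass $1$. So do the derivations of each right-hand side. The rule probabilities of each $F^\beta$ therefore sum to $1$.

(b) By induction on depth, each call of $\mathcal G'$ of depth $k$ has a companion call $\sigma$ of $\mathcal G$, with $|\sigma|\le k$, as follows.

- If its head is $F^\beta$, then $t_\sigma$ has head $F$ and the same arguments at the unbounded parameters of $F$.
- If its head is untyped, then its term is $t_\sigma$. This term is $S$, or is a subterm of an argument at an unbounded parameter in a call of $\mathcal G$ of depth at most $k$.

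The step from $F$ to $F^\beta$ keeps the companion. A step through a site of an unfolding extends the companion by the site of $\mathcal G$ that it came from. The two properties persist because untyped sites lie inside unbounded arguments. These arguments are unchanged by unfolding and, by (P2), contain no bounded variables. Since the copied parameters are linear, (b) follows. ∎

We drop the unreachable non-terminals of $\mathcal G'$. Note that (P1) holds in $\mathcal G'$ as well.

**Proof of Theorem 11**

*Part (b).* Let $d=1$. By Lemma 17(b), only finitely many terms occur at non-linear parameters in calls of $\mathcal G'$. For each call with head $H$ and tuple $\tilde s$ of such arguments, introduce a non-terminal $H_{\tilde s}$ that has only the linear parameters of $H$.

To obtain its rules, substitute $\tilde s$ in the rules for $H$. By (P1), every argument at a non-linear parameter is now closed. Working from the outside in, absorb these arguments into the names of their heads. Since nothing is deleted, each name obtained comes from a call. The result is a finite linear SMG whose derivations are those of $\mathcal G'$ in a different notation.

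*Lower bound in (a).* Let $d\ge2$. Take a call of $\mathcal G$ of depth at most $k$ that has an argument $s$ of size at least $ck^{d-1}$ at an unbounded parameter. By Lemma 14, its draw uses $s$ at least $k$ times with probability at least $c^k$. By Lemma 12(a), the first $k$ uses each produce at least $ck^{d-1}$ letters with probability at least $c^k$. Lemma 4(a) gives $T(ck^d)\ge e^{-Ck}$.

For $d=1$, take the linear SMG from (b), and replace each right-hand side by the string of its terminals and non-terminals. Each occurrence is used exactly once, so this *skeleton* is an SCFG with the same length distribution. Its language is infinite, so some derivation tree has a pumpable part that produces a terminal. Repeating that part $n$ times gives $T(n)\ge e^{-Cn}$.

*Upper bound in (a).* From here on, $m,P,A_e,b_e,v_\sigma,N$ and $K$ refer to $\mathcal G'$. By Lemmas 9 and 17(a), $m$ is finite and $\mathbb E[NX]<\infty$. Let $U$ be the set of slots other than linear parameters.

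Fix any finite $z\ge0$ that equals $1$ on linear parameters. By (P1), applying a rule $H\,\tilde x\to u$ to a call $H\,\tilde s$ changes the $z$-value of the current term by
$$\Delta=\sum_{i:\,(H,i)\in U}\bigl(\langle u\rangle^i_z-z_{H,i}\bigr)\langle s_i\rangle_z,$$
where $\langle s_0\rangle_z=1$. Put $V=\sum_{i:(H,i)\in U}\langle s_i\rangle_z$. The old non-terminals have the same linear parameters in both grammars. So at depth at most $k$, Lemmas 17(b) and 12(b) give
$$|\Delta|\le CV,\qquad V\le Ck^{d-1}.\tag{1}$$

We now choose $z$ so that $\Delta$ has negative mean. Differentiating $\langle u\rangle_z$ one site at a time shows that the Jacobian of $P$ at $m$ is $J=\sum_eb_eA_e$. Hence
$$\sum_{k\ge0}\|v_\varepsilon J^k\|_1=\sum_\sigma b_\sigma\|v_\sigma\|_1\le2\sum_\sigma b_\sigma\langle t_\sigma\rangle_m\le2\sum_{j\ge0}\mathbb E[X\,\mathbf 1_{N>j}]=2\,\mathbb E[NX]<\infty.$$
The second inequality holds because the conditional mean of $X$ is at least $\langle t_\sigma\rangle_m$ whenever $\sigma$ is about to be executed. Each slot has a positive entry in some $v_\varepsilon J^k$, so $\sum_kJ^k$ converges.

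Put $y=\sum_kJ^k\mathbf 1_U$, so that $y=Jy+\mathbf 1_U$. By (P1), the rows of $J$ at linear parameters are supported on linear parameters. So $y$ vanishes there. For $z=m+\eta y$, Taylor's formula gives
$$P(z)=z-\eta\mathbf 1_U+O(\eta^2).$$
Fix $\eta>0$ so small that $P(z)\le z-\eta/2$ on $U$. Then $\mathbb E\Delta\le-\eta V/2$ at every step.

Let $\lambda=ck^{1-d}$, with $c$ small. Use (1) and the bound $e^x\le1+x+x^2$ for $|x|\le1$. At depth at most $k$ they give
$$\mathbb Ee^{\lambda\Delta}\le1-\lambda\eta V/2+C\lambda^2V^2\le1.$$
Thus $\exp(\lambda\langle t\rangle_z)$, evaluated at the current term $t$, is a supermartingale until a call of depth greater than $k$ is due. A word has value equal to its length, so
$$\Pr[X\ge k^d,\ K\le k]\le\exp(\lambda z_{S,0}-\lambda k^d)\le Ce^{-ck}.$$
Together with Lemma 4(b), this gives $T(k^d)\le Ce^{-ck}$.

*Part (c).* Fix one finite draw for each non-terminal of $\mathcal G'$, and let $z$ count its letters of each kind. Then $z$ equals $1$ on linear parameters. For each term $t$ reachable from $S$, completing $t$ with the fixed draws gives a word of the language of length $\langle t\rangle_z$.

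By (a) and Lemma 4(b), for large $n$ some complete derivation has $X\ge n$ and $K\le Cn^{1/d}$. By (1), the $z$-value along this derivation moves from $z_{S,0}$ to $X$ in steps of size at most $Cn^{1-1/d}$. The first value that is at least $n$ lies in the required interval. Enlarging $C$ covers small $n$. ∎

Part (c) makes the exponent a constraint on languages. The lengths in the second grammar of Example 1 have gaps of order $n^{1-1/d}$, so no light non-deleting SMG for that language has smaller degree. The degrees therefore define a strict hierarchy of language classes. Likewise, every non-deleting SMG for $\{\mathtt a^{2^k}\mid k\ge0\}$ is heavy. The lowest level of the hierarchy is a familiar class.

**Corollary (Characterization by tails)** *The following are equivalent for a non-empty language $L$ that does not contain the empty word.*

1. *$L$ is a well-nested multiple context-free language.*
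2. *$L$ is the language of a non-deleting SMG with $T(n)\le e^{-\Omega(n)}$.*
3. *$L$ is the language of a non-deleting SMG that does not satisfy $T(n)\ge e^{-O(\sqrt n)}$.*

**Proof** Clearly 2 implies 3. Under 3, the grammar is light by Theorem 5. Then $L$ is finite, or $d=1$ by Theorem 11(a). In both cases $L$ has a linear MG, which gives 1.

Given 1, take a linear MG for $L$ in which every non-terminal derives a word. For each non-terminal, select the first rule of a shortest complete derivation. Give each other rule probability $\eta$, and give the selected rule the remainder. The mean matrix of the skeleton is nilpotent at $\eta=0$, so $\mathbb EN<\infty$ for small $\eta>0$. In an SCFG this implies an exponential tail for $N$ (Brázdil et al., 2015). Since $X\le CN$, we obtain 2. ∎

**Example 2** The threshold $\sqrt n$ is sharp. Take uniform probabilities in the following non-deleting grammar, where $\alpha$ ranges over $\{\mathtt a,\mathtt b\}$:
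$$\begin{aligned}S&\to F\,\mathtt c\,Y_\alpha,&F\,x\,y&\to F\,(x\cdot\mathtt c)\,(y\cdot Y_\alpha)\mid x\cdot(R\,y),\\ R\,y&\to\#\cdot y\mid\#\cdot y\cdot(R\,y),&Y_\alpha&\to\alpha\mid\mathtt a\cdot Y_\alpha\mid\mathtt b\cdot Y_\alpha\mid Y_\alpha\cdot\mathtt a\mid Y_\alpha\cdot\mathtt b.\end{aligned}$$
It generates the words $\mathtt c^k\#w_1\cdots\#w_l$, with $k,l\ge1$, in which the binary words $w_j$ have a common subsequence of length $k$. This language is NP-complete (Maier, 1978). Here $k$ and $l$ are independent and geometric, and $X$ is $k+l$ plus a sum of $kl$ independent geometric variables. Hence $T(n)=\exp(-\Theta(\sqrt n))$. □

## 5. Grammars with Deletion

The restriction to non-deleting rules is essential in Section 4. First, an exponential tail no longer forces semilinearity.

**Example 3** Take fair choices in
$$S\to F\,\mathtt a,\quad F\,x\to F\,(H\,x)\mid R\,x,\quad H\,x\to\mathtt a\cdot x\mid\mathtt b,\quad R\,x\to x\cdot\#\mid x\cdot\#\cdot(R\,x).$$
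The non-terminal $R$ makes a geometric number of copies of its argument. Each copy has more than $j$ letters with probability at most $2^{-j}$, so $T(n)\le e^{-\Omega(n)}$. However, the words without $\mathtt b$ are $(\mathtt a^k\#)^l$ for $k,l\ge1$. The language is therefore not semilinear, and has no linear MG. □

Second, the exponent can vary continuously with the probabilities. The construction uses a race between two geometric probabilities, in the style of Gimbert and Oualhadj (2010).

**Theorem 18** *For every integer $d\ge1$ there is an MG with the following property. For each real $\gamma$ with $1/(d+1)<\gamma<1/d$, some choice of rule probabilities gives $T(n)=\exp(-n^{\gamma+o(1)})$.*

Together with Example 1, this realizes every $\gamma\in(0,1]$.

**Proof** Put $\alpha=1/\gamma-d$, $\eta=\alpha/(1-\alpha)$ and $q=2^{-1-\eta}$. For $p\in\{1/2,q\}$, let $O_p\,x\,y$ rewrite to $x$ with probability $p$ and to $y$ otherwise. Add the following rules, with fair choices:
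$$\begin{aligned}S&\to\mathit{Next}\ \mathtt b,\\ \mathit{Next}\ t&\to\mathit{Block}\ (\mathtt a\cdot t)\ \mathtt b\ \mid\ \mathit{Copy}\ t\cdots t,\\ \mathit{Block}\ w\,v&\to\mathit{Round}\ w\,v\,w\,\mathtt b\ \mid\ \mathit{Next}\ v,\\ \mathit{Round}\ w\,v\,x\,y&\to\mathit{Round}\ w\,v\,(O_{1/2}\,x\,v)\,(O_q\,y\,v)\ \mid\ \mathit{Block}\ w\,(O_{1/2}\,x\,y),\\ \mathit{Copy}\ x_0\cdots x_d&\to\mathit{Copy}\ x_0\,(x_1\cdot x_0)\cdots(x_d\cdot x_{d-1})\ \mid\ x_d.\end{aligned}$$

The *first phase* of a derivation lasts until $\mathit{Copy}$ exits. It takes more than $k$ steps with probability at most $Ce^{-ck}$. It builds a term $t$, and then $k$ recursive steps of $\mathit{Copy}$ produce $\Theta(k^d)$ copies of $t$.

The term $t$ is a sequence of blocks, each of which is a sequence of rounds. The *length* of a round is the number $j$ of recursive $\mathit{Round}$ steps that built it. When a round is evaluated, there are three outcomes.

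- With probability $2^{-j}/2$, the block is *passed*: the derivation emits $\mathtt a$ and enters the next block.
- With probability $q^j/2$, the derivation stops with $\mathtt b$.
- Otherwise it moves to the next round.

Running out of rounds or blocks also gives $\mathtt b$. So each copy of $t$ yields $\mathtt a^\ell\mathtt b$, where $\ell$ is the number of blocks passed.

*Upper bound.* A block without rounds is never passed. Consider a block with $R\ge1$ rounds. Let round $i$ have length $j_i$ and be reached with probability $s_i$. Put $p_i=s_i2^{-j_i}/2$, so the block is passed with probability $p=\sum_ip_i$. By convexity,
$$1-p\ge\sum_is_iq^{j_i}/2\ge\sum_ip_i^{1+\eta}\ge R^{-\eta}p^{1+\eta}.$$
Hence $1-p\ge cR^{-\eta}$.

Condition on a first phase with at most $k$ steps. There are then at most $k$ rounds in total, so convexity gives
$$\Pr[\ell\ge L]\le\exp\bigl(-cL(k/L)^{-\eta}\bigr)=\exp\bigl(-c(L/k^\alpha)^{1+\eta}\bigr).$$
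Therefore $\mathbb E\exp((\ell+1)/k^\alpha)\le C$. There are at most $Ck^d$ independent copies of $t$. By Markov's inequality, $X\ge C'k^{d+\alpha}$ has conditional probability at most $e^{-k}$ when the constant $C'$ is large. Thus $T(C'k^{1/\gamma})\le Ce^{-ck}$.

*Lower bound.* Take $L$ blocks, each with $R$ rounds of length $j$, where
$$j=\lceil\eta^{-1}\log_2(4L)\rceil,\qquad R=\lceil2^{j+1}\ln(4L)\rceil.$$
A block fails with probability at most $2^{-\eta j}+(1-2^{-j-1})^R\le1/(2L)$. So a copy of $t$ passes all blocks with probability at least $1/2$.

Building $t$ takes $k=L^{1+1/\eta+o(1)}=L^{1/\alpha+o(1)}$ steps. Follow this by $k$ recursive steps of $\mathit{Copy}$ and then its exit. This first phase has probability $2^{-O(k)}$. With probability at least $1/3$, at least a quarter of the copies pass all blocks. Hence $T(ck^dL)\ge2^{-O(k)}$, where $k^dL=k^{1/\gamma+o(1)}$. Letting $L$ vary and using the monotonicity of $T$ completes the proof. ∎

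Finally, the dichotomy of Theorem 5 is not effective.

**Proposition 19** *It is undecidable whether an SMG with rational probabilities is light, even given that $\mathbb EX<\infty$.*

**Proof** It is undecidable whether two non-negative rational $r\times r$ matrices $M_1,M_2$ have joint spectral radius at most $1$ (Blondel and Tsitsiklis, 2000). By Bell's theorem, this condition holds exactly when their products are polynomially bounded.

Let $\kappa\ge2$ be an integer larger than all column sums. Let $G_{e,j}\,\tilde x$ rewrite to the concatenation of $\kappa$ copies of $x_i$ with probability $M_e(i,j)/\kappa$, and to $\mathtt a$ with the remaining probability. Add the rules $S\to F\,\mathtt a\cdots\mathtt a$ and
$$F\,\tilde x\to F\,(G_{e,1}\,\tilde x)\cdots(G_{e,r}\,\tilde x)\quad(e=1,2),\qquad F\,\tilde x\to x_1\cdot\ldots\cdot x_r,$$
where each recursive rule has probability $1/(4\kappa)$.

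After $k$ recursive steps, each argument yields at most $\kappa^k$ letters. Hence $m$ is finite, and the grammar is reduced. A recursive step sends the vector $v$ of expected argument lengths to $vM_e$ plus a vector with entries in $[0,1]$. So $g$ is polynomially bounded exactly when the products are. By Lemmas 8 and 9, this holds exactly when the grammar is light. ∎

## 6. Conclusions

The length tail of an SMG is at least a power law or at most a stretched exponential. For the grammars on which the inside-outside algorithm of Kambe et al. (2021) operates, the rules fix the only stretched-exponential rate available. As long as all rules keep positive probability, training can choose only between that rate and a heavy tail. An exponential tail is possible only if the grammar is equivalent to a linear one.

Two questions remain open. One is whether $\log T(n)/\log n$ converges for every heavy SMG. The other is whether exponential tails force mild context-sensitivity for non-deleting grammars of higher order.
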